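# A SHORT PROOF OF STATE REGULARITY FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularity theorem of Casas and Kunisch for semilinear elliptic control problems with measure controls is given a short proof. It concerns bounded Lipschitz domains in two or three dimensions, control and observation on the whole domain, a bounded target, and a monotone $C^1$ nonlinearity of polynomial growth (subquadratic in three dimensions). It states that every solution of the first order optimality system has its state in $H_0^1(\Omega)\cap L^\infty(\Omega)$ and its control in $H^{-1}(\Omega)$. Both estimates of the theorem are derived from one application of the weak maximum principle to a combination of the adjoint state and a regularized state. No potential theory is used.

**Key words.** measure controls, semilinear elliptic equation, first order optimality conditions, regularity, weak maximum principle

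**AMS subject classifications.** 49K20, 49N60, 35J61

## 1. Introduction

We consider the optimal control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal M(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)}, \tag{1.1}
$$

in which state and control are related by

$$
\begin{cases}-\Delta y+a(x,y)=u&\text{in }\Omega,\\ y=0&\text{on }\Gamma.\end{cases} \tag{1.2}
$$

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\alpha>0$. We write $C_0(\Omega)$ for the continuous functions on $\bar\Omega$ that vanish on $\Gamma$. Its dual $\mathcal M(\Omega)$ is the space of finite signed Borel measures with the total variation norm.

For a general measure, the solution of (1.2) need not be bounded or have finite energy. Casas and Kunisch [2, Theorem 5.1] proved that it has both properties if $y_d\in L^\infty(\Omega)$, the function $a$ satisfies assumption (A) below, and the control satisfies the first order optimality conditions. Their treatment of highly nonlinear terms rests on this theorem. We reprove it under the same hypotheses and with both of its estimates. The second order analysis in [2] is not revisited.

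The linear case is due to Pieper and Vexler [4], whose approach is extended in [2]. There the state is decomposed by means of Green potentials, and semicontinuity and the strong maximum principle give a bound on the support of the control. A boundedness principle for potentials carries boundedness over to $\Omega$, and a further lemma gives finite energy. The $L^\infty$ estimate then requires an approximation by continuous potentials and Stampacchia's level set method off the support of $\bar u^+$.

A different argument was found by Ponce and Wilmet [5, Theorem 3] for smooth domains and continuous nondecreasing $a=a(y)$ with $a(0)=0$. They estimate the total variation of the control belonging to a truncated state and compare costs. This needs no growth condition, but it uses global minimality. Since (P) is not convex, global minimality is a stronger hypothesis than that of [2].

Our proof uses the function $y_\varepsilon=(I-\varepsilon\Delta)^{-1}\bar y$, where $\bar y$ is the state. If $\bar\varphi$ is the adjoint state, then $\bar y$ cancels from the equation for $\varepsilon y_\varepsilon-\bar\varphi$. The weak maximum principle therefore bounds $y_\varepsilon$ from above where the control is positive and from below where it is negative. Testing (1.2) with $y_\varepsilon$ gives the energy estimate, and testing with a truncation of it gives the $L^\infty$ estimate. Beyond elementary Sobolev space theory, we use only the classical estimate (2.3) for the Poisson equation.

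Combining this singular perturbation with the maximum principle is a device from the regularity theory of variational inequalities; see Brezis and Stampacchia [1]. The idea of first seeking a bound on the support of the control comes from [2, 4]. Comparison of the state with a supersolution lying above $y_d$ occurs in [5, Proposition 5.1].

Sections 2 and 3 set up the state equation and the optimality system. The theorem is proved in section 4. Section 5 recovers its application to highly nonlinear terms.

## 2. The state equation

We make the following assumption.

**(A)** The function $a:\Omega\times\mathbb R\to\mathbb R$ is Carathéodory and $C^1$ in its second variable. There are $q_1>n/2$, $\phi_0,\phi_1\in L^{q_1}(\Omega)$, $C_a>0$, and $0\le r<\infty$, with $r<2$ if $n=3$, such that for almost all $x$ and all $s$

$$
|a(x,s)|\le|\phi_0(x)|+C_a|s|^r,\qquad 0\le\partial_ya(x,s)\le|\phi_1(x)|+C_a|s|^r. \tag{2.1}
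$$

These are the hypotheses on $a$ in [2, Theorem 5.1]; see also [2, Remark 5.6(ii)]. As in [2], a solution of (1.2) is a function $y\in L^1(\Omega)$ with $a(\cdot,y)\in L^1(\Omega)$ such that

$$
\int_\Omega\big(-y\Delta z+a(x,y)z\big)\,dx=\int_\Omega z\,du \tag{2.2}
$$

for every $z\in H_0^1(\Omega)$ with $\Delta z\in C(\bar\Omega)$.

We use the norm $\|z\|_{H_0^1(\Omega)}=\|\nabla z\|_{L^2(\Omega)}$. For $q>n/2$, Sobolev's embedding gives $L^q(\Omega)\subset H^{-1}(\Omega)$. It is classical that for such $q$ and $g\in L^q(\Omega)$, the solution $z\in H_0^1(\Omega)$ of $-\Delta z=g$ satisfies

$$
z\in C_0(\Omega),\qquad \|z\|_{L^\infty(\Omega)}\le C_q\|g\|_{L^q(\Omega)}, \tag{2.3}
$$

with $C_q$ depending only on $\Omega$ and $q$; see [3, Chapter 8] or [6]. The value $q=2$ is admissible. The following standard consequences are proved for completeness.

**LEMMA 2.1.** *Let (A) hold and let $y$ solve (1.2). Then $y\in L^2(\Omega)$, and $a(\cdot,y)$ and $\partial_ya(\cdot,y)$ belong to $L^q(\Omega)$ for some $q>n/2$. Moreover, (2.2) holds for all $z\in H_0^1(\Omega)$ with $\Delta z\in L^2(\Omega)$.*

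*Proof.* By (2.2) and (2.3), for $n/2<q<\infty$,

$$
\Big|\int_\Omega yg\,dx\Big|\le C_q\big(\|u\|_{\mathcal M(\Omega)}+\|a(\cdot,y)\|_{L^1(\Omega)}\big)\|g\|_{L^q(\Omega)}\qquad\forall g\in C(\bar\Omega).
$$

By duality, $y\in L^p(\Omega)$ for all $p<\infty$ if $n=2$, and for all $p<3$ if $n=3$. Together with (2.1), this gives the integrability assertions. For the last assertion, approximate $-\Delta z$ in $L^2(\Omega)$ by functions in $C(\bar\Omega)$. By (2.3) the corresponding test functions converge uniformly to $z$, so we can pass to the limit in (2.2). $\square$

## 3. First order optimality conditions

We call $\bar u\in\mathcal M(\Omega)$, with state $\bar y$, *stationary* if there is $\bar\varphi\in H_0^1(\Omega)\cap C_0(\Omega)$ such that

$$
-\Delta\bar\varphi+\partial_ya(x,\bar y)\bar\varphi=\bar y-y_d\quad\text{in }\Omega, \tag{3.1}
$$

$$
\alpha\|\bar u\|_{\mathcal M(\Omega)}+\int_\Omega\bar\varphi\,d\bar u=0,\qquad\|\bar\varphi\|_{L^\infty(\Omega)}\le\alpha. \tag{3.2}
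$$

By Lemma 2.1, (3.1) is an identity in $H^{-1}(\Omega)$. Every solution of the optimality system [2, (3.5)–(3.7)] with control domain $\Omega$ is stationary, because the adjoint state there lies in $W_0^{1,p}(\Omega)$ for some $p>n$.

In terms of the Jordan decomposition $\bar u=\bar u^+-\bar u^-$, the identity in (3.2) reads

$$
\int_\Omega(\alpha+\bar\varphi)\,d\bar u^++\int_\Omega(\alpha-\bar\varphi)\,d\bar u^-=0.
$$

Both integrands are nonnegative. Hence

$$
\bar\varphi=-\alpha\quad\bar u^+\text{-a.e.},\qquad\bar\varphi=\alpha\quad\bar u^-\text{-a.e.} \tag{3.3}
$$

## 4. The regularity result

**THEOREM 4.1.** *Suppose that (A) holds and $y_d\in L^\infty(\Omega)$. If $\bar u$ is stationary with state $\bar y$, then $\bar y\in H_0^1(\Omega)\cap L^\infty(\Omega)$, $\bar u\in\mathcal M(\Omega)\cap H^{-1}(\Omega)$, and*

$$
\|\bar y\|_{L^\infty(\Omega)}\le\|y_d\|_{L^\infty(\Omega)}+C\|a(\cdot,0)\|_{L^{q_1}(\Omega)}, \tag{4.1}
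$$

$$
\|\bar y\|_{H_0^1(\Omega)}\le C\Big(\|y_d\|_{L^\infty(\Omega)}\|\bar u\|_{\mathcal M(\Omega)}+\|a(\cdot,0)\|_{L^{q_1}(\Omega)}^2\Big)^{1/2}, \tag{4.2}
$$

*where $C$ depends only on $\Omega$ and $q_1$.*

We abbreviate

$$
M=\|y_d\|_{L^\infty(\Omega)},\qquad f=a(\cdot,\bar y),\qquad a_0=a(\cdot,0).
$$

By Lemma 2.1, $\bar y\in L^2(\Omega)$ and $f\in H^{-1}(\Omega)$. For $\varepsilon>0$, let $y_\varepsilon\in H_0^1(\Omega)$ be the solution of

$$
-\varepsilon\Delta y_\varepsilon+y_\varepsilon=\bar y. \tag{4.3}
$$

In a basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j>0$, the coefficients of $y_\varepsilon$ are those of $\bar y$ multiplied by $(1+\varepsilon\lambda_j)^{-1}$. Thus $y_\varepsilon\to\bar y$ in $L^2(\Omega)$ as $\varepsilon\to0$. Since $-\Delta(\varepsilon y_\varepsilon)=\bar y-y_\varepsilon$, (2.3) shows that $y_\varepsilon\in C_0(\Omega)$ and that $\varepsilon y_\varepsilon\to0$ uniformly. From now on, $\varepsilon$ is so small that

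$$
\|\varepsilon y_\varepsilon\|_{L^\infty(\Omega)}\le\alpha. \tag{4.4}
$$

Both estimates follow from the next lemma.

**LEMMA 4.2.** *We have $y_\varepsilon\le M$ $\bar u^+$-a.e. and $y_\varepsilon\ge-M$ $\bar u^-$-a.e.*

*Proof.* Set $\psi=\varepsilon y_\varepsilon-\bar\varphi\in H_0^1(\Omega)\cap C_0(\Omega)$. Subtracting (3.1) from (4.3) gives

$$
-\Delta\psi=(y_d-y_\varepsilon)+\partial_ya(x,\bar y)\bar\varphi. \tag{4.5}
$$

On the set $\{\psi>\alpha+\varepsilon M\}$ we have $y_\varepsilon>M$, because $\bar\varphi\ge-\alpha$. On the same set $\bar\varphi<0$, because $\varepsilon y_\varepsilon\le\alpha$. Both terms on the right of (4.5) are therefore nonpositive almost everywhere on this set. Testing (4.5) with $(\psi-\alpha-\varepsilon M)^+\in H_0^1(\Omega)$ yields

$$
\|\nabla(\psi-\alpha-\varepsilon M)^+\|_{L^2(\Omega)}^2\le0.
$$

As $\psi$ is continuous, $\psi\le\alpha+\varepsilon M$ at every point of $\Omega$. Where $\bar\varphi=-\alpha$, this says that $y_\varepsilon\le M$, and (3.3) gives the first assertion. The second follows in the same way after changing the signs of $\psi$, $y_\varepsilon$, $\bar\varphi$, and $y_d$ in (4.5). $\square$

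*Proof of inequality (4.2).* By Lemma 2.1 we may take $z=y_\varepsilon$ in (2.2). From (4.3),

$$
-\int_\Omega\bar y\,\Delta y_\varepsilon\,dx=\|\nabla y_\varepsilon\|_{L^2(\Omega)}^2+\varepsilon\|\Delta y_\varepsilon\|_{L^2(\Omega)}^2.
$$

Hence, by Lemma 4.2,

$$
\|\nabla y_\varepsilon\|_{L^2(\Omega)}^2+\int_\Omega fy_\varepsilon\,dx\le\int_\Omega y_\varepsilon\,d\bar u\le M\|\bar u\|_{\mathcal M(\Omega)}. \tag{4.6}
$$

Since $f\in H^{-1}(\Omega)$, the functions $y_\varepsilon$ are bounded in $H_0^1(\Omega)$. Consequently $\bar y\in H_0^1(\Omega)$, $y_\varepsilon\rightharpoonup\bar y$ in $H_0^1(\Omega)$, and $\bar u=-\Delta\bar y+f\in H^{-1}(\Omega)$.

The monotonicity of $a$ gives $f\bar y\ge a_0\bar y$. Letting $\varepsilon\to0$ in (4.6) and using weak lower semicontinuity, we obtain

$$
\begin{aligned}
\|\nabla\bar y\|_{L^2(\Omega)}^2&\le M\|\bar u\|_{\mathcal M(\Omega)}-\int_\Omega a_0\bar y\,dx\\
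&\le M\|\bar u\|_{\mathcal M(\Omega)}+C\|a_0\|_{L^{q_1}(\Omega)}\|\nabla\bar y\|_{L^2(\Omega)}.
\end{aligned}
$$

Young's inequality now gives (4.2). $\square$

*Proof of inequality (4.1).* Let $w\in H_0^1(\Omega)\cap C_0(\Omega)$ solve $-\Delta w=|a_0|$. By the weak maximum principle and (2.3),

$$
0\le w\le C_{q_1}\|a_0\|_{L^{q_1}(\Omega)}.
$$

Fix $\eta>M$ and set

$$
z_\varepsilon=(y_\varepsilon-w-\eta)^+,\qquad z=(\bar y-w-\eta)^+.
$$

The function $z_\varepsilon\in H_0^1(\Omega)$ is continuous and has compact support in $\Omega$. Its mollifications are therefore admissible in (2.2), and they converge to $z_\varepsilon$ both uniformly and in $H_0^1(\Omega)$. Since $\bar y\in H_0^1(\Omega)$, we may integrate by parts and pass to the limit. After subtracting the equation for $w$, we get

$$
\int_\Omega\nabla(\bar y-w)\cdot\nabla z_\varepsilon\,dx+\int_\Omega(f+|a_0|)z_\varepsilon\,dx=\int_\Omega z_\varepsilon\,d\bar u\le0.
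$$

The inequality holds because $z_\varepsilon\ge0$, while $z_\varepsilon=0$ $\bar u^+$-a.e. by Lemma 4.2.

The functions $z_\varepsilon$ are bounded in $H_0^1(\Omega)$ and converge to $z$ in $L^2(\Omega)$, hence weakly in $H_0^1(\Omega)$. As $\nabla(\bar y-w)\cdot\nabla z=|\nabla z|^2$, it follows that

$$
\|\nabla z\|_{L^2(\Omega)}^2+\int_\Omega(f+|a_0|)z\,dx\le0.
$$

Where $z>0$ we have $\bar y>0$, and so $f\ge a_0$. The integral is thus nonnegative, and $z=0$. Letting $\eta\searrow M$ gives $\bar y\le M+w$ almost everywhere.

The hypotheses are preserved when $\bar y,\bar u,\bar\varphi,y_d$ change sign and $a(x,s)$ is replaced by $-a(x,-s)$. This leaves $M$ and $w$ unchanged. Hence $|\bar y|\le M+w$ almost everywhere, which proves (4.1) and completes the proof of Theorem 4.1. $\square$

*Remark 4.3.* Lemma 4.2 takes the place of [2, Lemma 5.2], which gives the same bounds for a pointwise representative of $\bar y$ that may be discontinuous. Here they are obtained for continuous functions of finite energy. These can be inserted directly into the state equation, which is why potential theory is not needed.

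## 5. Highly nonlinear terms

The bound (4.1) depends on $a$ only through $a(\cdot,0)$. As observed in [2, section 6], this allows the growth condition to be dropped from the existence theory. We recall the argument, with a direct comparison in place of the compactness step. Assume the following instead of (A).

**(A′)** The function $a$ is Carathéodory and $C^1$ in its second variable, and $a(\cdot,0)\in L^{q_1}(\Omega)$ for some $q_1>n/2$. There is $\phi_1\in L^{q_1}(\Omega)$ and, for every $N>0$, a constant $K_N$ such that $0\le\partial_ya(x,s)\le\phi_1(x)+K_N$ for almost all $x$ and all $|s|\le N$.

Let $J(y,u)$ denote the cost in (1.1). In this section only, we use the fact that under (A) problem (P) has a global solution, and that this solution is stationary [2, section 3].

**COROLLARY 5.1** (cf. [2, Theorem 6.2]). *If (A′) holds and $y_d\in L^\infty(\Omega)$, then $J$ attains its minimum over the pairs $(y,u)\in L^\infty(\Omega)\times\mathcal M(\Omega)$ satisfying (1.2).*

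*Proof.* Choose a bounded $\gamma_N\in C^1(\mathbb R)$ with $0\le\gamma_N'\le1$ and $\gamma_N(s)=s$ for $|s|\le N$. Then $a(x,\gamma_N(s))$ satisfies (A) with $r=0$. Let $(y_N,u_N)$ solve the corresponding problem $(\mathrm P_N)$. Theorem 4.1 gives $\|y_N\|_{L^\infty(\Omega)}\le N_0$ for every $N$, where $N_0$ is the right-hand side of (4.1).

Fix $N>N_0$, so that $(y_N,u_N)$ satisfies (1.2). Given any pair $(y,u)$ as in the statement, take $L>\max\{N_0,\|y\|_{L^\infty(\Omega)}\}$. Then $(y_L,u_L)$ is feasible for $(\mathrm P_N)$, and $(y,u)$ is feasible for $(\mathrm P_L)$. Therefore

$$
J(y_N,u_N)\le J(y_L,u_L)\le J(y,u).\qquad\square
$$
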